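\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MPB}{\ensuremath{\mathsf{MPB}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Approximation Bounds for Maxmin Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maxmin Participatory Budgeting (\MPB) funds indivisible projects so as to maximize the least amount spent on the approved projects of any voter. We determine how much of this amount a polynomial-time algorithm must lose, assuming $\mathsf P\ne\NP$. Measure money in units of the costliest project, and consider the instances with optimum at least $t$ and at most $Q$ distinct votes per unit of budget. For every integer $t\ge1$, the best possible additive loss is $\Theta(\min\{t,\sqrt{t\ln(1+Q)}\})$ if $tQ$ exceeds an absolute constant, and $O(1)$ otherwise. As $Q\to\infty$, we also determine the leading constant, uniformly in $t$. It is given by the lower tail of the Poisson distribution. For large $Q$, this yields a sharp threshold: at $t\le(1-\varepsilon)\ln Q$ it is \NP-hard to give every voter positive utility, while at $t\ge(1+\varepsilon)\ln Q$ a constant fraction of $t$ is attainable. Our algorithm is deterministic, allows arbitrary costs, and never exceeds the budget. The hardness holds even for unit costs and knapsack votes.
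\end{abstract}

\section{Introduction}

In participatory budgeting (PB), a community votes on which projects to fund from a common budget. When voters submit approval votes, a standard measure of a voter's utility is the money spent on the projects she approves. An egalitarian planner wants the smallest utility to be as large as possible. For divisible projects this is a linear program, and the resulting rule is well studied \cite{ABM,TWZ}.

Sreedurga, Bhardwaj, and Narahari \cite{SBN} began the systematic study of this objective for indivisible projects, under the name Maxmin Participatory Budgeting (\MPB). They proved it strongly \NP-hard. They also gave an LP-rounding algorithm that attains $\OPT-h(b-\OPT)$ on a restricted class of instances, where $b$ is the budget and $h$ is the size of the largest vote. This guarantee is positive only when the worst-off voter can be given most of the budget. Their hardness proof concerns the opposite extreme, where the question is whether she can be given a single project. They left open how well \MPB\ can be approximated in between.

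We answer this question in terms of two numbers. The first is the optimum $t$, in units of the costliest project. The second is the number of distinct votes per such unit of budget, which we call the \emph{quota}. For example, a district with 5000 distinct votes, a budget of \$100M, and projects costing up to \$1M has quota 50. A state made up of a thousand such districts still has quota 50. For unit costs and distinct votes, this is the Hare quota of multi-winner voting.

\medskip\noindent\textbf{Contributions and Outline.}
Our main result, Theorem~\ref{thm:main}, is stated in Section~\ref{sec:not}. Assuming $\mathsf P\ne\NP$, it gives the best additive loss for every optimum $t$ and quota $Q$, up to a constant factor and an additive constant. As $Q\to\infty$, it gives the loss up to a factor $1+o(1)$. In this limit there are three regimes.
\begin{itemize}
\item If $t\sim\kappa\ln Q$ with $\kappa<1$, no positive utility can be guaranteed.
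\item If $t\sim\kappa\ln Q$ with $\kappa>1$, the best attainable fraction of $t$ tends to the root $\rho\in(0,1)$ of $1-\rho+\rho\ln\rho=1/\kappa$. For $\kappa=2,10,100$, this is about $0.19$, $0.59$, $0.86$.
\item If $t/\ln Q\to\infty$, the best attainable utility is $t-(1+o(1))\sqrt{2t\ln Q}$.
\end{itemize}
The proof is in two parts. Section~\ref{sec:hard} establishes the hardness, and Section~\ref{sec:alg} gives the algorithm. The algorithm rounds any divisible outcome, with a guarantee for each voter (Theorem~\ref{thm:round}). It loses only $O(\sqrt d)$ units when each project appears in at most $d$ distinct votes (Corollary~\ref{cor:d}).

The closest earlier algorithms round covering programs. Randomized rounding with pessimistic estimators \cite{Rag} gives a loss of order $\sqrt{t\ln n}$ for $n$ distinct votes. Srinivasan \cite{Sri} obtained bounds that, in our notation, depend on $\ln(tQ)$ in place of $\ln n$. Kolliopoulos and Young \cite{KY} and Chen, Harris, and Srinivasan \cite{CHS} give bounds in terms of column sparsity. These covering algorithms overspend, and their ratios near $1$ require buying extra copies of a project. In that regime, the upper and lower bounds of \cite{CHS} have the form $1+O(\sqrt\gamma)$ and $1+\gamma/2$ for a small parameter $\gamma$, so they do not match. For unit costs and submodular utilities, Udwani \cite{Udw} gives an asymptotic $(1-1/e)$-approximation when $n=o(b/\log^3b)$. Tight Poisson bounds are known for objectives that \emph{sum} a concave function of the utilities \cite{BFGG,BFF}.

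Our algorithm is a partial coloring method in the tradition of Spencer \cite{Spe} and Bansal \cite{Ban10}. It walks along the faces of a polytope, as in Lovett and Meka \cite{LM}, and finds its direction by a trace argument, as in \cite{LRR,BLV,PV}. Bansal \cite{Ban19} combines such walks with Bernstein-type tails, at a constant loss in the exponent. Our new ingredient is the potential, a \emph{fractional power} of the pessimistic estimator, which retains almost the full Poisson exponent. Our reduction starts from the partition systems of Feige \cite{Fei}. Like the reductions of Trevisan \cite{Tre} for sparse set cover and of Charikar, Newman, and Nikolov \cite{CNN} for discrepancy, it composes a gap instance with a gadget that behaves randomly.

\section{Notations}\label{sec:not}

An instance has a set $P$ of $m$ projects with positive costs $c(p)$, a budget $b$, and approval votes $A_1,\dots,A_n\subseteq P$. A set $S\subseteq P$ is \emph{feasible} if $c(S)\le b$, and a feasible vote is a \emph{knapsack vote}. Voter $i$ has utility $u_i(S)=c(S\cap A_i)$, and $\OPT$ is the maximum of $\min_iu_i(S)$ over feasible sets.

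Repeated votes and unaffordable projects do not affect the objective, so we delete them. \textbf{We scale the costs so that the costliest project costs $1$.} Thus $b\ge1$. The \emph{quota} of the instance is $n/b$.

\begin{definition}[Optimal Loss]
For an integer $t\ge1$ and a rational $Q>0$, $\Loss(t,Q)$ is the infimum of the numbers $z$ with the following property. Some polynomial-time algorithm, on every instance with $\OPT\ge t$ and quota at most $Q$, outputs a feasible $S$ with $\min_iu_i(S)\ge t-z$.
\end{definition}

\begin{definition}[Poisson Deficit]
Let $\psi(\lambda)=\lambda-1+e^{-\lambda}$. For $t\ge0$ and $L>0$, let
\[
\Delta(t,L)=\inf_{\lambda>0}\frac{t\psi(\lambda)+L}{\lambda}.
\]
\end{definition}

For $L<t$, this is the distance below the mean at which the Chernoff bound for a Poisson variable of mean $t$ equals $e^{-L}$.

\begin{lemma}\label{lem:delta}
If $L\ge t$, then $\Delta(t,L)=t$. If $L<t$, then $\Delta(t,L)=(1-\rho)t$, where $\rho\in(0,1)$ solves $1-\rho+\rho\ln\rho=L/t$, and the infimum is attained at $e^{-\lambda}=\rho$. Moreover,
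\[
\min\{t,\sqrt{tL}\}\le\Delta(t,L)\le\sqrt{2tL},\qquad
\Delta(t,\alpha L)\le\alpha\Delta(t,L)\quad\text{for }\alpha\ge1 .
\]
\end{lemma}
\begin{proof}
The function being minimized is $t+(L-t+te^{-\lambda})/\lambda$. This gives the first claim, and differentiation gives the second. The lower bound follows from $1-\rho+\rho\ln\rho\le(1-\rho)^2$, and the upper bound from $\psi(\lambda)\le\lambda^2/2$. The last inequality holds for each $\lambda$ separately.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $\mathsf P\ne\NP$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Loss(t,Q)=\Theta\big(\min\{t,\sqrt{t\ln(1+Q)}\}\big)$ if $tQ\ge C$, and $\Loss(t,Q)=O(1)$ otherwise.
\item[(b)] $\Loss(t,Q)=(1+o(1))\,\Delta(t,\ln Q)$ as $Q\to\infty$, uniformly in $t$.
\end{enumerate}
\end{theorem}

Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute unless a subscript says otherwise.

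\section{Maxmin PB: Hardness of Approximation}\label{sec:hard}

We first prove a tail estimate. We then construct instances in which the voters' utilities are at least as spread out as a Poisson variable, unless a \textsc{Label Cover} instance has a good labeling.

\subsection{A Lower Bound on the Tail}

In the next lemma, $\xi$ does not depend on $t$. This is what makes our bounds uniform in $t$. We use the convention $0^0=1$.

\begin{lemma}\label{lem:tail}
For every $\delta\in(0,\frac12]$, the following holds for all sufficiently small $\xi>0$. Let $\beta\in[1,3]$, let $r\ge1$, and let $Z$ be a random variable in $\{0,\dots,r\}$ such that
\begin{equation}\label{eq:hyp}
\E Z\le\beta\qquad\text{and}\qquad \E z^Z\ge e^{-\beta(1-z)}-\xi\quad\text{for all }z\in[0,1].
\end{equation}
Then, for every integer $t\ge1$ and every $L>0$, independent copies of $Z$ satisfy
\[
\Pr\Big[Z_1+\dots+Z_t\le\beta t-(1-\delta)\Delta(t,L)+r\sqrt{t/\delta}\,\Big]\ge e^{-L-2}.
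\]
\end{lemma}
\begin{proof}
Put $\alpha=\delta/(2e^4)$ and $\lambda_0=\alpha/20$, and let $\xi\le\alpha\lambda_0^2/2$. Let $M(\lambda)=\E e^{-\lambda Z}$ and
\[
G(\lambda)=\frac{M(\lambda)-1+\beta\lambda}{\lambda^2}
=\frac{\E\psi(\lambda Z)}{\lambda^2}+\frac{\beta-\E Z}{\lambda}.
\]
Define $M_0$ and $G_0$ in the same way for a Poisson variable of mean $\beta$. Then $M_0(\lambda)=e^{-\beta(1-e^{-\lambda})}\ge e^{-3}$, and $M\ge M_0-\xi$ by \eqref{eq:hyp}.

The function $G$ is nonincreasing, because $\psi(w)/w^2=\int_0^1(1-s)e^{-ws}\,ds$. We have $w^2/2-w^3/6\le\psi(w)\le w^2/2$, and the third moment of the Poisson variable is at most $57$. Hence $G_0(\lambda)\le G_0(\lambda_0)+10\lambda_0$. For $\lambda\le\lambda_0$, it follows that
\[
G(\lambda)\ge G(\lambda_0)\ge G_0(\lambda_0)-\xi/\lambda_0^2\ge G_0(\lambda)-\alpha .
\]
Using $M\ge M_0-\xi$ for $\lambda>\lambda_0$, we get $M(\lambda)\ge M_0(\lambda)-\alpha\min\{1,\lambda^2\}$ for all $\lambda>0$. Since $\psi(\lambda)\ge\min\{1,\lambda^2\}/e$, taking logarithms gives
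\begin{equation}\label{eq:mgf}
\beta\lambda+\ln M(\lambda)\ge\beta\psi(\lambda)-2e^3\alpha\min\{1,\lambda^2\}\ge(1-\delta)\psi(\lambda).
\end{equation}

Let $\mu$ be the law of $Z$ and let $d=(1-\delta)\Delta(t,L)/t<1$. We claim that there is a law $\nu$ with mean at most $\beta-d$ whose relative entropy satisfies $t\,\mathrm{KL}(\nu\|\mu)\le(1-\delta)L$. If $\E Z\le\beta-d$, take $\nu=\mu$. Otherwise take $\nu(j)=\mu(j)e^{-\lambda j}/M(\lambda)$, with $\lambda>0$ chosen so that the mean is $\beta-d$. Such a $\lambda$ exists because $\mu(0)\ge e^{-3}-\xi>0$, so the mean tends to $0$ as $\lambda\to\infty$. By \eqref{eq:mgf} and the definition of $\Delta$,
\[
t\,\mathrm{KL}(\nu\|\mu)=t\big(\lambda d-\beta\lambda-\ln M(\lambda)\big)
\le(1-\delta)\big(\lambda\Delta(t,L)-t\psi(\lambda)\big)\le(1-\delta)L .
\]

By Chebyshev's inequality, the event in the lemma has probability at least $1-\delta$ under $\nu^t$. Let $p$ be its probability under $\mu^t$. The data-processing inequality gives $(1-\delta)\ln(1/p)-\ln2\le t\,\mathrm{KL}(\nu\|\mu)$. Hence $\ln(1/p)\le L+2$.
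\end{proof}

\subsection{Large Quotas}

A \textsc{Label Cover} instance is a bipartite graph on $V\cup W$ with a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling assigns labels from $\Sigma$ to $V$ and from $\Gamma$ to $W$. It satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}, in the regular form of \cite{Fei}.

\begin{quote}
For every $\zeta>0$, there are constant-size alphabets $\Sigma,\Gamma$ and constants $d_V,d_W$ such that, on graphs with all degrees $d_V$ in $V$ and $d_W$ in $W$, it is \NP-hard to distinguish two cases. \textsc{Yes}: some labeling satisfies all edges. \textsc{No}: every labeling satisfies at most a $\zeta$ fraction of the edges.
\end{quote}

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,\frac12]$ there is $Q_\varepsilon$ such that, for all fixed $Q\ge Q_\varepsilon$ and integers $t\ge1$, it is \NP-hard to distinguish
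\[
\OPT\ge t\qquad\text{from}\qquad\OPT\le t-(1-\varepsilon)\Delta(t,\ln Q)
\]
on instances with unit costs, knapsack votes, and quota at most $Q$. If $t\le(1-\varepsilon)\ln Q$, the second case can be replaced by $\OPT=0$.
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/4$. Take $\xi\le e^{-1-\delta}-e^{-1-2\delta}$ small enough for Lemma~\ref{lem:tail}. Choose an integer $D\ge2$ such that
\begin{equation}\label{eq:D}
\big(1-(1-z)/D\big)^{D\beta}\ge e^{-\beta(1-z)}-\xi/2\qquad\text{for all }z\in[0,1],\ \beta\in[0,3].
\end{equation}
Choose $K$ and then $\zeta$ such that $2D/K+D^2K^2\zeta\le\delta\xi/4$. We reduce from \textsc{Label Cover} with this $\zeta$, and put $r=D|\Sigma|$. All these constants depend only on $\varepsilon$. Finally, let $L=(1-\delta)\ln Q$, and let $B$ be a multiple of $t$ that exceeds both $t^2e^{L+3}$ and $tr$.

\medskip\noindent\textbf{The gadget.}
Let $X$ be the set of pairs $(a,\varphi)$ with $a\in[B]$ and $\varphi:\Gamma\to[D]$. Call a tuple in $X^t$ \emph{proper} if its $t$ indices $a$ are distinct. We need a family $\mathcal T$ of proper tuples with the following property.
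\begin{quote}
$(*)$ Let $Z:X\to\{0,\dots,r\}$ and $s\in\mathbb R$. If a uniformly random $(\omega_1,\dots,\omega_t)\in X^t$ satisfies $\sum_iZ(\omega_i)\le s$ with probability at least $e^{-L-2}$, then some tuple of $\mathcal T$ satisfies this inequality.
\end{quote}
For each $Z$ it suffices to treat the least such $s$. A random tuple is proper and satisfies the inequality with probability at least $e^{-L-2}-t^2/B\ge e^{-L-3}$. Draw $\lceil e^{L+3}|X|\ln(r+1)\rceil$ random tuples and keep the proper ones. By a union bound over the $(r+1)^{|X|}$ functions, $(*)$ holds with positive probability. So $\mathcal T$ exists with $|\mathcal T|=O_\varepsilon(Be^L)$. It does not depend on the input, and exhaustive search finds it in constant time.

\medskip\noindent\textbf{The instance.}
The projects are the triples in $[B]\times V\times\Sigma$, each of unit cost. The budget is $k=B|V|$. A \emph{star} $h$ is a vertex $w\in W$ with a sequence of $D$ incident edges $e_j=(v_j,w)$, repetitions allowed. For a star $h$ and $\omega=(a,\varphi)\in X$, let
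\[
T(h,\omega)=\{(a,v_j,\sigma): j\in[D],\ \sigma\in\Sigma,\ \varphi(\pi_{e_j}(\sigma))=j\}.
\]
For every star $h$ and every $(\omega_1,\dots,\omega_t)\in\mathcal T$, create a voter who approves $\bigcup_iT(h,\omega_i)$. Each vote has at most $tr<k$ projects. There are $O_\varepsilon(|V|)$ stars, so $n=O_\varepsilon(kQ^{1-\delta})$. This is at most $Qk$ when $Q_\varepsilon$ is large.

\medskip\noindent\textbf{Yes instances.}
Take a labeling that satisfies all edges, and fund $(a,v,\sigma)$ whenever $\sigma$ is the label of $v$. This costs $k$. Each $T(h,\omega)$ contains a funded project: take $j$ to be the image under $\varphi$ of the label of $w$. Since the tuples are proper, every voter has utility at least $t$.

\medskip\noindent\textbf{No instances.}
Fix a set $S$ with $|S|\le2k$, and define the lists $S_{a,v}=\{\sigma:(a,v,\sigma)\in S\}$. For a star $h$, let
\[
Z_h(a,\varphi)=\big|\{(j,\sigma):\sigma\in S_{a,v_j},\ \varphi(\pi_{e_j}(\sigma))=j\}\big|\in\{0,\dots,r\}.
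\]
The voter $(h;\omega_1,\dots,\omega_t)$ has utility at most $\sum_iZ_h(\omega_i)$. We view $Z_h$ as a random variable on $X$ with mean $\beta_h$. In a uniformly random star, each $v_j$ is uniform in $V$. So the average of $\beta_h$ over the stars is $|S|/k$.

Say that $(h,a)$ \emph{clashes} if the $D$ sets $\pi_{e_j}(S_{a,v_j})$ are not pairwise disjoint. We bound the probability of a clash for random $h$ and $a$. By Markov's inequality, one of the $D$ lists has more than $K$ labels with probability at most $2D/K$.

Now fix $a$ and $j\ne j'$. Let $p$ be the probability that the lists of $v_j$ and $v_{j'}$ both have at most $K$ labels and their projections meet. Label each $v$ by a random element of $S_{a,v}$. Label each $w$ by picking a random incident edge and projecting a fresh random element of the list at its other end. Use arbitrary labels for empty lists. This labeling satisfies at least a $p/K^2$ fraction of the edges in expectation, so $p\le K^2\zeta$.

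A clash therefore has probability at most $2D/K+D^2K^2\zeta\le\delta\xi/4$. Call a star \emph{good} if it clashes for at most a $\xi/2$ fraction of the indices $a$. At least a $1-\delta/2$ fraction of the stars are good.

Suppose that $(h,a)$ does not clash. Then $Z_h(a,\cdot)=\sum_gk_gI_g$, where $g$ ranges over the projected labels and $k_g\ge1$ counts the list elements that project to $g$. The $I_g$ are independent indicators of mean $1/D$, since $I_g$ depends only on $\varphi(g)$. Jensen's inequality gives $\E z^{k_gI_g}\ge(\E z^{I_g})^{k_g}$, and hence
\[
\E_\varphi\, z^{Z_h(a,\varphi)}\ge\big(1-(1-z)/D\big)^{\sum_j|S_{a,v_j}|}.
\]
The exponent has average $D\beta_h$ over all $a$. By Jensen's inequality again, a good star satisfies $\E z^{Z_h}\ge(1-(1-z)/D)^{D\beta_h}-\xi/2$. By \eqref{eq:D},
\begin{equation}\label{eq:good}
\text{if $h$ is good and $\beta_h\le\beta\le3$, then $Z_h$ satisfies \eqref{eq:hyp}.}
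\end{equation}
The following two cases cover all values of $t$.

\medskip\noindent\textbf{Case 1: $t\le(1-\varepsilon)\ln Q$.}
Let $|S|\le k$. Some good star has $\beta_h\le1/(1-\delta/2)\le1+\delta$. By \eqref{eq:good} with $z=0$, we have $\Pr[Z_h=0]\ge e^{-1-2\delta}$. So $t$ independent copies all vanish with probability at least $e^{-(1+2\delta)(1-4\delta)\ln Q}\ge e^{-L}$. By $(*)$, some voter has utility $0$. Thus $\OPT=0\le t-(1-\varepsilon)\Delta(t,\ln Q)$.

\medskip\noindent\textbf{Case 2: $t\ge\frac12\ln Q$.}
For later use, we allow $|S|\le\bar\beta k$, where $\bar\beta=1+1/\sqrt t$. Write $\Delta=\Delta(t,L)$ and
\[
s=t-(1-2\delta)\Delta+(1+r/\sqrt\delta)\sqrt t .
\]
We find a star for which the sum of $t$ independent copies of $Z_h$ is at most $s$ with probability at least $e^{-L-2}$. If some star has $\beta_h\le\bar\beta-\Delta/t$, then Chebyshev's inequality gives probability at least $3/4$, because $Z_h$ has variance at most $r^2/4$.

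Otherwise, some good star has $\beta_h\le\bar\beta+\delta\Delta/t$. If there were none, the average of the $\beta_h$ would exceed
\[
\bar\beta+\big((1-\delta/2)\delta-\delta/2\big)\Delta/t\ge\bar\beta .
\]
For this star, apply \eqref{eq:good} and Lemma~\ref{lem:tail} with $\beta=\bar\beta+\delta\Delta/t\in[1,3]$. The threshold in the lemma is exactly $s$.

By $(*)$, some voter has utility at most $s$. Lemma~\ref{lem:delta} gives $\Delta\ge(1-\delta)\Delta(t,\ln Q)$ and $\Delta(t,\ln Q)\ge\sqrt{(t\ln Q)/2}$. For $Q_\varepsilon$ large, independently of $t$, the last term of $s$ is thus at most $\delta\Delta(t,\ln Q)$. Hence $s\le t-(1-4\delta)\Delta(t,\ln Q)$, as required.
\end{proof}

\subsection{Arbitrary Quotas}

\begin{theorem}\label{thm:hard2}
There are absolute constants $C,c_0>0$ such that, for all fixed $Q>0$ and integers $t\ge1$ with $tQ\ge C$, it is \NP-hard to distinguish $\OPT\ge t$ from
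\[
\OPT\le t-c_0\min\{t,\sqrt{t\ln(1+Q)}\}
\]
on instances with unit costs, knapsack votes, and quota at most $Q$.
\end{theorem}
\begin{proof}
Fix an integer $Q_1\ge\max\{Q_{1/2},e^4\}$. For $Q\ge Q_1$, the claim follows from Theorem~\ref{thm:hard} and Lemma~\ref{lem:delta}. Let $Q<Q_1$ and $t_0=\lfloor tQ/(2Q_1)\rfloor\le t$. For $C$ large, we have $t_0\ge\ln Q_1$.

Build the instance of Theorem~\ref{thm:hard} for $t_0$, $Q_1$, and $\varepsilon=\frac12$. Its budget $k$ is a multiple of $t_0$. By Case 2, in a \textsc{No} instance any set of at most $(1+1/\sqrt{t_0})k$ projects leaves some voter with utility at most $t_0-\frac12\sqrt{t_0\ln Q_1}\le t_0-\sqrt{t_0}$.

Add $g=k/t_0$ new voters, whose votes are disjoint sets of $t$ new unit-cost projects each. Let all old voters also approve the same $t-t_0$ projects of the first new voter. Raise the budget to $k+gt$. All votes are knapsack votes, and the quota is at most $(Q_1k+g)/(gt)\le2Q_1t_0/t\le Q$.

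In a \textsc{Yes} instance, we fund all new projects together with the earlier solution, so $\OPT\ge t$. In a \textsc{No} instance, suppose that a feasible set gives every new voter more than $t-\sqrt{t_0}$. Then it contains at most $k+g\sqrt{t_0}=(1+1/\sqrt{t_0})k$ old projects. So some old voter gets at most $(t-t_0)+t_0-\sqrt{t_0}$. Hence $\OPT\le t-\sqrt{t_0}$. Finally, $t_0\ge tQ/(4Q_1)\ge t\ln(1+Q)/(4Q_1)$.
\end{proof}

In both reductions, every vote has fewer projects than the budget can buy. The hardness therefore holds under the High Cardinality Budget Property, which defines the restricted class studied in \cite{SBN}.

\section{Maxmin PB: A Matching Algorithm}\label{sec:alg}

Let $a_{ip}=c(p)$ if $p\in A_i$, and $a_{ip}=0$ otherwise. A \emph{divisible outcome} is a vector $x\in[0,1]^P$, with cost $c(x)=\sum_pc(p)x_p$ and utilities $u_i(x)=\sum_pa_{ip}x_p$. Project $p$ is \emph{fractional} if $0<x_p<1$. The linear program
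\[
\max\{q:\ u_i(x)\ge q\text{ for all }i,\quad c(x)\le b,\quad x\in[0,1]^P\}
\]
has an optimal solution $(q^*,x^*)$ with $\OPT\le q^*\le\min\{b,m\}$.

Our algorithm sets aside a small reserve from the budget. It then makes almost all projects integral without changing the cost, and spends the reserve on rounding the rest. Real parameters are implemented as rationals with polynomially many bits, with utility thresholds rounded down. The $O(\cdot)$ terms absorb the resulting errors.

\subsection{Partial Rounding}

Given $\lambda>0$ and thresholds $s_1,\dots,s_n$, the pessimistic estimator of voter $i$ is
\[
F_i(x)=e^{\lambda s_i}\prod_{p}(1-x_pw_{ip}),\qquad w_{ip}=1-e^{-\lambda a_{ip}} .
\]
It is the expectation of $e^{\lambda(s_i-u_i(S))}$ when each $p$ is put in $S$ independently with probability $x_p$. Therefore
\begin{equation}\label{eq:F}
e^{\lambda(s_i-u_i(x))}\le F_i(x)\le e^{\lambda s_i-(1-e^{-\lambda})u_i(x)} .
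\end{equation}
The first inequality is Jensen's. The second uses $w_{ip}\ge(1-e^{-\lambda})a_{ip}$, which holds because $a_{ip}\le1$.

The usual method needs $\sum_iF_i(x)<1$. The next lemma does not. Its idea is that, for $\theta<1$, the function $\sum_iF_i^\theta$ has a direction of nonpositive curvature in every subspace that retains a $\theta$ fraction of the dimensions. We can therefore hold many utilities fixed and still make progress.

\begin{lemma}\label{lem:partial}
Let $\theta\in(0,1)$ and $L\ge0$, and suppose that $F_i(x)\le e^{-L}$ for all $i$. In deterministic time polynomial in the input size and $e^\lambda$, we can find a divisible outcome $y$ with $c(y)=c(x)$, with $u_i(y)\ge s_i$ for all $i$, and with fewer than
\[
\frac{\lfloor2ne^{-\theta L}\rfloor+1}{1-\theta}
\]
fractional projects. For $\theta=\frac12$, there are at most $4ne^{-L/2}+1$ fractional projects.
\end{lemma}
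\begin{proof}
Let $\eta=1/(4m)$, $\Phi(y)=\sum_iF_i(y)^\theta$, and $\Psi(y)=\Phi(y)-\eta\|y\|^2$. We walk in the polytope
\[
\{y\in[0,1]^P:\ c(y)=c(x),\ u_i(y)\ge s_i\text{ for all }i\},
\]
starting from $x$, which belongs to it by \eqref{eq:F}. At the current point $y$, let $J$ be the set of fractional projects and $f=|J|$. Call voter $i$ \emph{tight} if $u_i(y)=s_i$, and let $\tau$ be the number of tight voters. We stop as soon as $(1-\theta)f<\tau+1$. We will maintain
\begin{equation}\label{eq:inv}
\Phi(y)\le\Phi(x)+\tfrac12\le ne^{-\theta L}+\tfrac12 .
\end{equation}
A tight voter has $F_i(y)\ge1$ by \eqref{eq:F}, so $\tau\le ne^{-\theta L}+\frac12$. As $\tau$ is an integer, $\tau\le\lfloor2ne^{-\theta L}\rfloor$. The stopping rule then gives both bounds on $f$.

\medskip\noindent\textbf{The direction.}
Suppose that we have not stopped. The subspace
\[
U=\{v\in\mathbb R^J:\ c(v)=0,\ u_i(v)=0\text{ for all tight }i\}
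\]
has dimension at least $f-\tau-1\ge\theta f>0$. Let $g_i\in\mathbb R^J$ have entries $g_{ip}=w_{ip}/(1-y_pw_{ip})$. On the coordinates in $J$, we have $\nabla\ln F_i=-g_i$ and $\nabla^2\ln F_i=-\diag(g_ig_i^\top)$, where $\diag$ denotes the diagonal part of a matrix. Hence
\[
\nabla^2\Phi=\theta\,(\theta H-\diag H),\qquad\text{where }H=\sum_iF_i(y)^\theta g_ig_i^\top .
\]
Let $\Lambda=\diag H+\eta I$. The matrix $\Lambda^{-1/2}H\Lambda^{-1/2}$ is positive semidefinite and has trace at most $f$. Averaging over an orthonormal basis of $\Lambda^{1/2}U$, we find a nonzero $v\in U$ with $\theta\,v^\top Hv\le v^\top\Lambda v$. For this vector, $v^\top\nabla^2\Phi\,v\le\theta\eta\|v\|^2$, and so
\[
v^\top\nabla^2\Psi\,v\le-\eta\|v\|^2 .
\]

\medskip\noindent\textbf{The step.}
Let $K=\lceil me^\lambda\rceil$. Throughout the cube, $g_{ip}\le e^\lambda$. So along a direction of norm at most $1$, the first three derivatives of $\ln F_i$ are at most $K$, $K^2$, and $2K^3$ in absolute value. Over a step of length at most $1/K$, each $F_i$ grows by a factor of at most $e$. By \eqref{eq:inv}, the third derivative of $\Psi$ along such a step is at most $6K^3\cdot e\cdot2n\le33nK^3$ in absolute value. Put $h_0=\eta/(33nK^3)$.

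Approximate a least eigenvector of $\nabla^2\Psi$ on $U$, project it exactly onto $U$, and choose its sign. This gives a rational $v\in U$ with
\[
\|v\|\le1,\qquad v^\top\nabla^2\Psi\,v\le-\eta/2,\qquad\nabla\Psi\cdot v\le\eta h_0/24 .
\]
Move to $y+hv$, where $h\le h_0$ is as large as the polytope allows. By Taylor's theorem,
\[
\Psi(y+hv)-\Psi(y)\le\eta hh_0/24-\eta h^2/12 .
\]
A full step, with $h=h_0$, lowers $\Psi$ by at least $\eta h_0^2/24$. A shorter step raises $\Psi$ by at most this amount, and it makes a new project integral or a new voter tight. These changes are permanent, so there are at most $m+n$ short steps. Together they raise $\Psi$ by at most $\frac14$. Since $\eta\|y\|^2\le\frac14$, this proves \eqref{eq:inv} by induction.

Finally, $\Psi(x)\le n$ and $\Psi\ge-\frac14$, so there are at most $24(n+1)/(\eta h_0^2)$ full steps. Each $v$ is needed only to inverse-polynomial accuracy, and the equations of $U$ involve only the costs. So the bit length of $v$ is bounded by a fixed polynomial, and that of $y$ grows by at most a fixed polynomial per step.
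\end{proof}

\subsection{Spending the Reserve}

\begin{lemma}\label{lem:finish}
Let $x$ have at most $f$ fractional projects, where $f\ge1$, and let $b'>0$. In deterministic polynomial time, we can find $S\subseteq P$ with $c(S)\le c(x)+b'$ and
\[
u_i(S)\ge u_i(x)-O\Big(\frac{f\ln(2+n/f)}{b'}\Big)-1\qquad\text{for all }i .
\]
\end{lemma}
\begin{proof}
For $j=0,1,\dots$, let
\[
f_j=4^{-j}f,\qquad\lambda_j=2^{j+1}b'/f,\qquad L_j=2\ln(2+16n/f_j).
\]
We run round $j$ as long as $f_j\ge1$. It starts from an outcome $x^j$ with at most $f_j+1$ fractional projects, where $x^0=x$.

Obtain $x'$ by raising each fractional coordinate of $x^j$ to $\min\{1,x^j_p+\lambda_j/8\}$. This costs at most $2f_j\lambda_j/8=2^{-j-1}b'$, so all rounds together cost at most $b'$. If $\lambda_j\ge8$, then $x'$ is integral and we output it. Otherwise, we use the inequality
\[
1-x'_p(1-e^{-\lambda_ja})\le e^{-\lambda_jax^j_p}\qquad\text{for all }p\in P,\ a\in[0,1].
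\]
It is immediate if $x'_p\in\{0,1\}$. For the other coordinates, Hoeffding's lemma bounds the left side by $\exp(-\lambda_jax'_p+\lambda_j^2a^2/8)$, and $x'_p=x^j_p+\lambda_j/8$.

With $\lambda=\lambda_j$ and $s_i=u_i(x^j)-L_j/\lambda_j$, we thus have $F_i(x')\le e^{-L_j}$. Lemma~\ref{lem:partial} with $\theta=\frac12$ returns an outcome $x^{j+1}$ with at most $4ne^{-L_j/2}+1\le f_{j+1}+1$ fractional projects. Over all rounds, each voter loses at most
\[
\sum_j\frac{L_j}{\lambda_j}\le\frac{f\ln(2+n/f)}{b'}\sum_{j\ge0}\frac{2j+5}{2^j}=\frac{14f\ln(2+n/f)}{b'} .
\]
Once $f_j<1$, at most one fractional project remains. We drop it, which costs each voter at most $1$.
\end{proof}

\subsection{The Guarantees}

Our first guarantee applies to any divisible outcome, such as the divisible leximin or Nash outcome.

\begin{theorem}\label{thm:round}
Given a divisible outcome $x$ with $c(x)\le b$ and a number $\gamma\in(0,1]$, we can find in deterministic polynomial time a feasible set $S$ such that
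\[
u_i(S)\ge(1-\gamma)\,u_i(x)-O\Big(\frac{\ln(1+n/b)}{\gamma}\Big)-1\qquad\text{for every voter }i .
\]
\end{theorem}
\begin{proof}
Let $Q=n/b$, $x'=(1-\gamma/2)x$, $\lambda=\gamma$, and $L=2\ln(1+Q)$. Set
\[
s_i=\frac{(1-e^{-\lambda})u_i(x')-L}{\lambda}\ge(1-\gamma/2)^2u_i(x)-\frac L\gamma\ge(1-\gamma)u_i(x)-\frac L\gamma .
\]
By \eqref{eq:F}, $F_i(x')\le e^{-L}$. Lemma~\ref{lem:partial} with $\theta=\frac12$ leaves at most $4n/(1+Q)+1$ fractional projects. Since $n,b\ge1$, this is at most $f=6n/(1+Q)$. Using $Q/(1+Q)\le\min\{1,\ln(1+Q)\}$, we get
\[
f\ln(2+n/f)\le6b\,\frac{Q}{1+Q}\big(1+\ln(1+Q)\big)\le12\,b\ln(1+Q).
\]
Lemma~\ref{lem:finish} with $b'=\gamma b/2$ completes the proof.
\end{proof}

The proof uses only that $a_{ip}\in[0,1]$. Theorem~\ref{thm:round} therefore holds for all additive utilities in which each project is worth between $0$ and $1$ to each voter.

\begin{theorem}\label{thm:alg}
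Given an instance with arbitrary costs and rationals $t\in(0,q^*]$ and $Q\ge n/b$, we can find in deterministic polynomial time a feasible set $S$ such that
\begin{enumerate}
\item[(a)] $\min_iu_i(S)\ge t-O\big(\sqrt{t\ln(1+Q)}\big)-1$, and
\item[(b)] if $Q\ge e^4$, then $\min_iu_i(S)\ge t-\big(1+O((\ln Q)^{-1/4})\big)\Delta(t,\ln Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We compute one set for each part and output the better one.

\medskip\noindent\textbf{(a)}
If $t\le\ln(1+Q)$, the empty set suffices. Otherwise apply Theorem~\ref{thm:round} to $x^*$ with $\gamma=\sqrt{\ln(1+Q)/t}$.

\medskip\noindent\textbf{(b)}
Let $\ell=\ln Q\ge4$. If $t\le\ell$, then $\Delta(t,\ell)=t$ and the empty set suffices. So assume that $b\ge t>\ell$, and set
\[
\theta=1-\ell^{-1/2},\qquad L=\frac{\ell+\ln\ell}{\theta},\qquad\gamma=\frac{\ell^{1/4}}{\sqrt t}<1 .
\]
We find a feasible $S$ with
\begin{equation}\label{eq:goal}
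\min_iu_i(S)\ge t-\Delta(t,L)-O(\ell^{1/4}\sqrt t).
\end{equation}
This proves (b). Indeed, $L=(1+O(\ell^{-1/2}))\ell$, so Lemma~\ref{lem:delta} gives $\Delta(t,L)\le(1+O(\ell^{-1/2}))\Delta(t,\ell)$. It also gives $\ell^{1/4}\sqrt t\le\ell^{-1/4}\Delta(t,\ell)$.

If $t-\Delta(t,L)<1$, the empty set satisfies \eqref{eq:goal}. Otherwise let $\lambda$ attain the infimum in $\Delta(t,L)$. By Lemma~\ref{lem:delta}, $e^\lambda=t/(t-\Delta(t,L))\le m$. Let $x'=(1-\gamma)x^*$, and give every voter the threshold
\[
s_i=\frac{(1-e^{-\lambda})(1-\gamma)t-L}{\lambda}\ge t-\Delta(t,L)-\gamma t .
\]
By \eqref{eq:F}, $F_i(x')\le e^{-L}$. Since $ne^{-\theta L}\le b/\ell$, Lemma~\ref{lem:partial} leaves at most $(2b/\ell+1)\sqrt\ell\le3b/\sqrt\ell$ fractional projects. Apply Lemma~\ref{lem:finish} with $f=3b/\sqrt\ell$ and $b'=\gamma b$. The result is feasible, and each voter loses a further
\[
O\Big(\frac{\ln(2+Q\sqrt\ell)}{\gamma\sqrt\ell}\Big)+1=O(\sqrt\ell/\gamma).
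\]
As $\gamma t=\sqrt\ell/\gamma=\ell^{1/4}\sqrt t$, we obtain \eqref{eq:goal}.
\end{proof}

The algorithm need not know $\OPT$. Both guarantees are convex in $t$ and nonpositive at $t=0$. So running it with $t=q^*$ gives them for every smaller $t$, including $t=\OPT$.

\begin{corollary}\label{cor:d}
If every project appears in at most $d$ distinct votes, where $d\ge1$, then a feasible set with minimum utility at least $\OPT-O(\sqrt d)$ can be found in polynomial time. In particular, $\OPT-O(\sqrt n)$ is always attainable.
\end{corollary}
\begin{proof}
We have $nq^*\le\sum_iu_i(x^*)\le db$. Hence $q^*\ln(1+n/b)\le d$. Apply Theorem~\ref{thm:alg}(a) with $t=q^*$ and $Q=n/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C\ge2$ large enough for Theorem~\ref{thm:hard2}. The empty set shows that $\Loss(t,Q)\le t$. If $tQ\ge C$, then $t\ln(1+Q)\ge\ln(1+tQ)\ge1$, so the additive $1$ in Theorem~\ref{thm:alg}(a) is absorbed. Theorem~\ref{thm:hard2} gives the matching lower bound. If $tQ<C$, then $t\ln(1+Q)<C$, and Theorem~\ref{thm:alg}(a) gives a loss of $O(1)$. This proves (a). Part (b) follows from Theorems~\ref{thm:hard} and~\ref{thm:alg}(b), whose error terms do not depend on $t$.
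\end{proof}

\section{Summary and Future Directions}

Assuming $\mathsf P\ne\NP$, we have determined the additive approximability of \MPB\ in terms of the optimum and the quota. The bounds are tight up to a constant factor and an additive constant for all quotas, and asymptotically exact for large quotas. In the latter case, a constant fraction of the optimum becomes attainable just when the worst-off voter can be given more than $\ln Q$ times the cost of the costliest project.

Three questions remain. We do not know the leading constant for a bounded quota. Our rounding takes many small steps, and a fast combinatorial rule with the same guarantee would be more useful in practice. Finally, we have not asked whether such a guarantee is compatible with the axioms that the exact \MPB\ rule satisfies \cite{SBN}, such as splitting and merging monotonicity.

\end{document}
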